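# The Many-Message Capacity of Private Information Retrieval Over Gaussian MAC: Exact for Two Servers Above an SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], as corrected in [2], a lattice scheme for Private Information Retrieval (PIR) from $N$ servers over the Gaussian Multiple Access Channel (MAC) was shown to achieve $\frac12\log^+(\frac12+\lfloor N/2\rfloor^2P)$ for any number of messages. The capacity was left open. We study the largest rate that one-round schemes, with no limit on query length, achieve for every number of messages.

For two servers with unit gains and $P\ge10$, we prove that this capacity is exactly $\frac12\log(\frac12+P+\frac1{16P})$. We also find it in closed form for two servers with arbitrary fading gains known to the user, whenever both received SNRs are at least $15$. For every fixed $N\ge3$ with unit gains, we prove that it is $\frac12\log(\frac12+N^2P/4+o(1))$ as $P\to\infty$, although the direct analogue of the two-server formula is strictly suboptimal. In particular, for even $N$, no scheme improves the constant $\frac12$ of [2] at high SNR.

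**Index Terms:** Private Information Retrieval, Multiple Access Channel, Capacity, Entropy Inequalities.

## I. Capacity Theorems

We use the model of [1]. Each of $N$ non-colluding servers stores the same independent uniform messages $W_1,\dots,W_M$. To retrieve $W_\theta$, with $\theta$ uniform, the user sends one query $Q_k$ to server $k$. The index and the queries are independent of the messages, and privacy means that the law of each $Q_k$ does not depend on $\theta$. Server $k$ answers with a function $\mathbf x_k\in\mathbb R^n$ of its query and the messages, where $\mathbb E\|\mathbf x_k\|^2\le nP$. The user receives

$$\mathbf y=\sum_{k=1}^N h_k\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_n).$$

The gains are fixed over the block and known to the user. The AWGN MAC is the case $h_k=1$. The rate is $H(W_1)/n$, and the upload is not charged. Logarithms are natural.

Let $C_M$ be the supremum of the rates achievable with vanishing error probability. The rates in [2] do not depend on $M$, so their benchmark is the *many-message capacity*

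$$C=\inf_M C_M .$$

The only upper bound used in [2] is the Multiple-Input Single-Output (MISO) capacity, which ignores privacy. Recently, Elimelech and Cohen [3] proved a converse for two servers with unit gains. Together with [2], it gives

$$\tfrac12\log^+\left(\tfrac12+P\right)\le C\le\tfrac12\log(1+P).$$

Thus, privacy costs one bit as $P\to\infty$, but these bounds do not meet at any finite $P>0$. The first theorem shows that from 10 dB on, neither of them is the capacity.

**Theorem 1:** *For the AWGN MAC with $N=2$ servers and $P\ge10$,*

$$C=\frac12\log\left(\frac12+P+\frac1{16P}\right). \tag{1}$$

*Moreover, $0\le C_M-C\le\frac1{2M}\big(1+\log(1+2(M+1)P)\big)$ for every $M$.*

The proof is in Appendix B, and its two main ideas are explained in Appendix A.

The first idea concerns the queries. The user draws the answers in advance and sends them as tables. This allows any joint law of the answers that has the right marginals, and the optimal one has correlation $-1/(4P)$. The underlying code is a compound wiretap code [5] with artificial noise [6]. These queries are exponentially long, unlike those of [2].

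The second idea, the converse, is the main contribution. It is a sharp entropy inequality for arbitrarily dependent answers of any block length. We use auxiliary observations that make two Gaussian variables conditionally independent, as Ozarow did [7], and an enhanced receiver, in the spirit of [8]. The resulting bound has error terms that measure how far the answers are from Gaussian. Applying the bound at two different scales makes these terms cancel.

With more servers, the same formula gives the correct constant inside the logarithm, but it is no longer exact.

**Theorem 2:** *Consider the AWGN MAC with a fixed number $N\ge3$ of servers. As $P\to\infty$,*

$$C=\frac12\log\left(\frac12+\frac{N^2P}4+o(1)\right). \tag{2}$$

*For every $P>1/N^2$,*

$$C>\frac12\log\left(\frac12+\frac{N^2P}4+\frac1{4N^2P}\right). \tag{3}$$

The proof is in Appendix C. The $o(1)$ term is not claimed to be uniform in $N$. For even $N$, the lattice scheme of [2] is therefore within $o(1/P)$ of the capacity. For odd $N$, the loss from leaving one server idle is avoidable.

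These results also sharpen the gap in [2, Lemma 1], which is measured from $C^{MISO}=\frac12\log(1+N^2P)$.

**Lemma 1:** *For the AWGN MAC with fixed $N\ge2$, as $P\to\infty$,*

$$C^{MISO}-C=\log2-\frac{1+o(1)}{2N^2P}.$$

*For $N=2$ and $P\ge10$, the gap is exactly $\log 2-\frac12\log(1+\frac1{4P})$.*

See Appendix D for the proof. We now turn to fading.

**Theorem 3:** *Consider two servers with received SNRs $P_k=h_k^2P$, ordered so that $P_1\ge P_2>0$. Put $\Gamma=(\sqrt{P_1}+\sqrt{P_2})^2$ and $\delta=\sqrt{P_1}-\sqrt{P_2}$.*

*(a) If $\delta\sqrt{P_2}\ge1$, then $C=\frac12\log(1+P_2)$.*

*(b) If $\delta\sqrt{P_2}\le1$ and $P_2\ge15$, then*

$$C=\log\frac{1+\Gamma}{\sqrt{\Gamma(1+\delta^2)}+\sqrt{\Gamma-\delta^2}}. \tag{4}$$

The proof is in Appendix B. For comparison, the two-server rate of [4] is $\frac12\log^+(\frac12+P_2)$. Part (a) is the easy regime, and its condition is the one under which lattice strategies meet the outer bound for the doubly dirty MAC [9]. Part (b) needs the new converse.

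The exact capacity remains open for nearly balanced servers below the stated thresholds, for $N\ge3$, and for fixed $M\ge 2$.

## Appendix A: The Scheme and the Converse Explained

The user can absorb the gains into the queries. We therefore work with the received signals $h_k\mathbf x_k$, whose power limits are $P_k=h_k^2P$.

### A. The Scheme

**Lemma 2:** *Let $U,X_1,\dots,X_N$ be real random variables with $\mathbb EX_k^2\le P_k$. Let $Y=\sum_kX_k+Z$, where $Z\sim\mathcal N(0,1)$ is independent of them. Then*

$$C\ge I(U;Y)-\max_kI(U;X_k).$$

*Proof:* Assume the right side is positive. Choose $R>0$ and $R'>\max_kI(U;X_k)$ with $R+R'<I(U;Y)$. Draw i.i.d. codewords $\mathbf u(w,j)\sim P_U^n$ for $w\le\lceil e^{nR}\rceil$ and $j\le\lceil e^{nR'}\rceil$. Let $\Pi_w$ be the law of the $N$ signals obtained by choosing $j$ uniformly and passing $\mathbf u(w,j)$ through the memoryless channel $P_{X_1\cdots X_N|U}$.

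Since $R+R'<I(U;Y)$, the index $w$ can be decoded from the MAC output with vanishing average error. The soft-covering lemma [10] states that a random codebook of rate above $I(U;X_k)$ induces an output law whose expected total variation distance from $P_{X_k}^n$ vanishes. Hence, for some codebooks, the error probability and the distances of all $N$ marginals of $\Pi_w$ from $P_{X_k}^n$ vanish on average over $w$.

Replace the $k$th signal by a maximally coupled signal whose law is exactly $P_{X_k}^n$. Call the resulting joint law $\Pi'_w$. The average probability that any signal changes tends to zero, so the error probability still vanishes.

For every possible database $(w_1,\dots,w_M)$, the user independently draws $N$ signals from $\Pi'_{w_\theta}$. The query $Q_k$ is the table of all the $k$th signals, and server $k$ sends the entry indexed by the actual database. For every $\theta$, the entries of $Q_k$ are i.i.d. with law $P_{X_k}^n$. This gives perfect privacy and the power constraint. ∎

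### B. Reduction to an Entropy Inequality

**Definition 1 (Admissible Tuple):** A tuple $(W,Q,X_1,\dots,X_N)$ is admissible for powers $(P_k)$ if $W$ takes finitely many values, $X_k\in\mathbb R^n$, $\mathbb E\|X_k\|^2\le nP_k$, and all moments of the $X_k$ are finite given $(W,Q)$. Let $Y=\sum_kX_k+Z$, with independent standard Gaussian $Z$. For a probability vector $\mu$, put

$$\Psi_\mu=\frac1n\Big[I(W;Y|Q)-\sum_k\mu_kI(W;X_k|Q)\Big].$$

The next lemma uses a noisy copy of each answer, a device taken from [3].

**Lemma 3:** *Let $0<\varepsilon<1/N$. Suppose that, for some $\mu$, we have $\Psi_\mu\le\psi$ for all $n$ and all tuples admissible for the powers $(P_k+\varepsilon)/(1-N\varepsilon)$. Then*

$$C_M\le\psi+\frac1{2M}\log\Big(1+\max_kP_k/\varepsilon\Big).$$

*Proof:* Write $\mathbf z=\sqrt\varepsilon\sum_kG_k+\sqrt{1-N\varepsilon}\,Z$ with independent standard Gaussian vectors. Put

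$$X_k=\frac{h_k\mathbf x_k+\sqrt\varepsilon\,G_k}{\sqrt{1-N\varepsilon}},$$

so that $Y$ is a multiple of $\mathbf y$. Let $Q$ contain the queries and the user's randomness. Given $\theta=i$, the tuple with $W=W_i$ is admissible, because its conditional laws are finite Gaussian mixtures.

The conditional law of $(W_i,X_k)$ given $(Q,\theta)$ depends only on $Q_k$, and the law of $Q_k$ does not depend on $\theta$. Since the messages are independent,

$$\sum_iI(W_i;X_k|Q,\theta=i)=\sum_iI(W_i;X_k|Q_k)\le I(W_1^M;X_k|Q_k)\le\frac n2\log\Big(1+\frac{P_k}\varepsilon\Big).$$

Now average $\Psi_\mu\le\psi$ over $i$ and apply Fano's inequality to $I(W_i;Y|Q,\theta=i)$. ∎

In the remaining converse arguments, *all information quantities and conditional expectations are conditioned on $Q$, and all information quantities are divided by $n$.*

### C. The Basic Inequality

**Definition 2 (Gaussian Observation):** Let $\xi=(\xi_1,\dots,\xi_N)$ be obtained from $(X_1,\dots,X_N)$ by an invertible $N\times N$ matrix. For $p\in\mathbb R^N$, write $p\cdot\xi=\sum_ip_i\xi_i$ and $[p]=pp^T$. For a matrix $A\succeq0$, the observation with SNR matrix $A$ is $O_A=A^{1/2}\xi+G$, where $G$ is independent standard Gaussian noise. Put

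$$f(A)=I(\xi;O_A),\qquad f_W(A)=I(\xi;O_A|W).$$

We use three known properties.

1. An observation $H\xi+G$ is equivalent to $O_{H^TH}$.
2. If $A\preceq B$, then $O_A$ can be produced from $O_B$ by a linear map and independent Gaussian noise.
3. For any input with finite moments, mutual information is concave in the SNR matrix on the positive semidefinite cone [11, Lemma 4]. Its Hessian is $-\frac12\mathbb E[\Sigma\otimes\Sigma]$, where $\Sigma$ is the posterior covariance.

Applying property 3 to $A\otimes I_n$, given $(W,Q)$, shows that $f_W$ is concave.

**Lemma 4:** *Let $J$ be the SNR matrix of $Y$. If $A_k\succeq0$, $B\succeq J$ and $B\succeq\sum_k\mu_kA_k$, then*

$$\Psi_\mu\le f(B)+\sum_k\mu_k\big(I(\xi;O_{A_k}|X_k)-f(A_k)\big). \tag{5}$$

*Proof:* We have $I(W;O_A)=f(A)-f_W(A)$. By properties 2 and 3,

$$
\begin{aligned}
I(W;Y)&\le f(B)-f_W(B)\le f(B)-\sum_k\mu_kf_W(A_k)\\
&=f(B)+\sum_k\mu_k\big(I(W;O_{A_k})-f(A_k)\big).
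\end{aligned}
$$

Finally, $I(W;O_{A_k})\le I(W;X_k)+I(\xi;O_{A_k}|X_k)$. ∎

## Appendix B: Proof for Theorems 1 and 3

For $x\in(0,1)$, let $s=\sqrt x$ and $c=\sqrt{1-x}$. Define the unit vectors

$$a_1=(c,s),\quad a_2=(c,-s),\quad b_1=(s,-c),\quad b_2=(s,c),$$

so that $b_k\perp a_k$. Define $\xi$ by $X_k=\sqrt{P_k}\,a_k\cdot\xi$. Then $Y=c\sqrt\Gamma\,\xi_1+s\delta\,\xi_2+Z$. Put

$$\frac1q=1+\frac{\Gamma c^2}{1+\delta^2s^2},\qquad \omega=\frac{\sqrt\Gamma\,\delta cs}{1+\delta^2s^2},\qquad F(x)=\frac xq=\frac{x\big(1+\Gamma-(\Gamma-\delta^2)x\big)}{1+\delta^2x}.$$

### A. Achievability

In Lemma 2, take $\xi_1,\xi_2$ to be independent standard Gaussians and $U=\xi_1$. Then $I(U;Y)=-\frac12\log q$ and $I(U;X_k)=-\frac12\log x$. Hence $C\ge\frac12\log F(x)$ for every $x$. In particular,

$$F(\tfrac12)=\frac{1+P_1+P_2}{2+\delta^2}. \tag{6}$$

If $\delta\sqrt{P_2}\ge1$, lower $P_1$ to $(1+P_2)^2/P_2$. Then (6) equals $1+P_2$. Conversely, $\mu=(1,0)$ always gives

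$$\Psi_\mu\le I(X_2;Y|X_1)\le\tfrac12\log(1+P_2). \tag{7}$$

Lemma 3, with $M\to\infty$ and then $\varepsilon\to0$, proves Theorem 3(a).

From now on, assume that either $P_1=P_2\ge10$, or $\delta\sqrt{P_2}\le1$ and $P_2\ge15$. Substituting $P_1=P_2+2\delta\sqrt{P_2}+\delta^2$ in (6) gives $F(\frac12)\ge P_2+\frac12$. The function $F$ is strictly concave, with $F(0)=0$ and $F(1)=1$, so its maximizer is interior. **Fix $x$ to be this maximizer.** The equation $F'(x)=0$ reads

$$1+\Gamma=(\Gamma-\delta^2)(2x+\delta^2x^2).$$

It gives $F(x)=(\Gamma-\delta^2)x^2$. Solving for $x$ shows that $R^*:=\frac12\log F(x)$ is the right side of (4). For $\delta=0$, this is (1).

### B. Properties of the Maximizer

Direct differentiation gives the following identity on $(0,1)$:

$$(1-x)F'(x)=s^2-c^2\omega^2-(s^2-c^2)/q .$$

At the point $\frac12$, we have $\omega=\sqrt\Gamma\delta/(2+\delta^2)\le1$, since $\delta(\sqrt\Gamma-\delta)=2\delta\sqrt{P_2}\le2$. Thus $F'(\frac12)\ge0$. The maximizer therefore satisfies $s^2\ge\frac12$ and $r:=c/s\le1$, and stationarity becomes

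$$1-r^2=q(1-r^2\omega^2). \tag{8}$$

In particular, $r^2\ge1-q$. Since $q(P_2+\frac12)\le qF(x)\le1$,

$$1/q=(1+r^2)F(x)\ge(2-q)(P_2+\tfrac12)\ge2P_2\ge20. \tag{9}$$

Also $\omega\le r$. Otherwise, (8) would give $1-r^2<q(1-r^4)\le2q(1-r^2)$, which is impossible. We may therefore choose the weights

$$\mu_1=\frac{r+\omega}{2r}\ \ge\ \mu_2=\frac{r-\omega}{2r}\ \ge0 .$$

Finally, $\rho:=a_1\cdot a_2$ satisfies

$$|\rho|=\frac{1-r^2}{1+r^2}\le\frac q{2-q}\le\frac1{39}. \tag{10}$$

The power constraints will enter through the matrix $\Lambda=\mu_1[b_1]+\mu_2[b_2]-q[(1,-\omega)]$. We claim that

$$\Lambda=\lambda_1[a_1]+\lambda_2[a_2]\quad\text{with }\lambda_1,\lambda_2\ge0. \tag{11}$$

By (8), $b_1^T\Lambda b_2=s^2-c^2-q(s^2-c^2\omega^2)=0$. So $\Lambda$ lies in the span of $[a_1]$ and $[a_2]$. The coefficient $\lambda_2$ has the sign of $b_1^T\Lambda b_1\ge\frac12-q(1+\omega^2)>0$. The coefficient $\lambda_1$ has the sign of

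$$b_2^T\Lambda b_2\ge\mu_2-qs^2(1-r\omega)^2\ge\mu_2-q(1-r\omega).$$

By (8), $1-r\omega=(1-r^2)+2r^2\mu_2\le2q(1-r\omega)+2\mu_2$. Hence $q(1-r\omega)\le 2q\mu_2/(1-2q)\le\mu_2$, which proves (11).

### C. A Family of Upper Bounds

Fix any admissible tuple and put $g=\Psi_\mu-R^*$. Our goal is $g\le0$.

Let $\Delta(A)$ be the relative entropy of $O_A$ from the law it would have if $\xi$ were standard Gaussian. Let $d_k(\sigma)$ be the conditional relative entropy of $\sqrt\sigma\,b_k\cdot\xi+G$, given $X_k$, from $\mathcal N(0,(1+\sigma)I_n)$. Both are nonnegative, and both are nondecreasing by data processing. The chain rule and convexity of relative entropy give

$$\Delta(\tau[a_k]+\sigma[b_k])\le\Delta(\tau[a_k])+d_k(\sigma). \tag{12}$$

Let $K_{ij}=\mathbb E\langle\xi_i,\xi_j\rangle/n$, and define

$$\varphi(A)=\tfrac12\log\det(I+A)+\tfrac12\operatorname{tr}\big((I-(I+A)^{-1})(K-I)\big).$$

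This is the average relative entropy of the law of $O_A$ given $\xi$ from the Gaussian reference law. Therefore

$$f(A)=\varphi(A)-\Delta(A),\qquad I(\xi;O_A|X_k)=\varphi(\sigma[b_k])-d_k(\sigma), \tag{13}$$

where $\sigma=b_k^TAb_k$.

Consider the matrices $T(\alpha,w,y)=\alpha[(1,0)]+y^{-1}[(w,1)]-I$. They satisfy

$$\det(I+T)=\alpha/y,\qquad (I+T)^{-1}=\alpha^{-1}[(1,-w)]+y[(0,1)]. \tag{14}$$

For $0<y<1$, we have $T\succeq0$ exactly when $(\alpha-1)(1-y)\ge w^2$. Set

$$A_1=T(\alpha,r,y),\qquad A_2=T(\alpha,-r,y),\qquad B(y)=T(1/q,\omega,y).$$

For standard Gaussian $\xi$, observing $O_{A_k}$ makes $\xi_1$ and $X_k$ conditionally independent. We use only the parameters

$$\alpha=14,\ y\in[0.4,0.9],\qquad\text{or}\qquad \alpha=\tfrac83,\ y=0.4. \tag{15}$$

They satisfy the hypotheses of Lemma 4:

- $A_k\succeq0$, because $(\alpha-1)(1-y)\ge1\ge r^2$.
- $B(y)\succeq J$, because $J=B(y_0)$ with $y_0=1/(1+s^2\delta^2)\ge\frac{15}{16}$, and $B(y)$ decreases in $y$.
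- $B(y)-\sum_k\mu_kA_k=\big(1/q-\alpha-(r^2-\omega^2)/y\big)[(1,0)]\succeq0$, by (9).

Here $\sigma=b_k^TA_kb_k=\alpha s^2-1$ for both $k$. Use (14) together with $b_1=s(1,-r)$ and $b_2=s(1,r)$. All terms containing $\alpha$ or $y$ cancel, leaving

$$\varphi(B(y))+\sum_k\mu_k\big(\varphi(\sigma[b_k])-\varphi(A_k)\big)=\tfrac12\log\frac{s^2}q+\tfrac12\operatorname{tr}\big(\Lambda(K-I)\big)\le R^*.$$

The inequality follows from (11) and the power constraints $a_k^TKa_k\le1$.

Write $\Phi(y)=\Delta(B(y))$, which is nonincreasing in $y$. By (5) and (13), for all parameters in (15),

$$g+\sum_k\mu_kd_k(\alpha s^2-1)+\Phi(y)\le\sum_k\mu_k\Delta(A_k). \tag{16}$$

### D. Cancelling the Error Terms

Let $d_k=d_k(6)$ and $\Xi=\Phi(0.4)-\Phi(0.9)\ge0$. We apply (16) twice.

*First application: $\alpha=14$.* Then $\alpha s^2-1\ge6$. Put

$$\ell_1=\frac{(r-\omega)^2}{1/q-14},\qquad \ell_2=\frac{(r+\omega)^2}{1/q-14}.$$

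Since $r-\omega=2r\mu_2$ and $r+\omega=2r\mu_1$, we have $\ell_1\le\ell_2$ and $\mu_1\ell_1+\mu_2\ell_2=\mu_2\ell_2/\mu_1$. Moreover,

$$\ell_2+\frac{\ell_2}{\mu_1}\le\frac{4\mu_1(1+\mu_1)}{1/q-14}\le\frac12. \tag{17}$$

Indeed, for equal gains, $\mu_1=\frac12$ and $1/q\ge20$. In the other case, $\mu_1\le1$ and $1/q\ge30$.

For real $p_1,p_2,w$ and $0<\ell<y$, the Cauchy–Schwarz inequality gives

$$\frac{(wp_1+p_2)^2}y\le\frac{(\omega p_1+p_2)^2}{y-\ell}+\frac{(w-\omega)^2p_1^2}{\ell}.$$

With $w=\pm r$, this says that $A_k\preceq B(y-\ell_k)$. The same is immediate if $\ell_k=0$. So, for $y\in[0.4+\ell_2,\,0.9]$, (16) yields

$$g+\mu_1d_1+\mu_2d_2\le\sum_k\mu_k\big(\Phi(y-\ell_k)-\Phi(y)\big).$$

Integrate over this interval. By monotonicity, the integral of $\Phi(y-\ell_k)-\Phi(y)$ is at most $\ell_k\Xi$. By (17), the interval has length at least $\ell_2/\mu_1$. Since $\mu_1\ge\mu_2$, we obtain

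$$g+\mu_2(d_1+d_2)\le\mu_2\,\Xi. \tag{18}$$

*Second application: $\alpha=\frac83$, $y=0.4$.* Now $\operatorname{tr}A_k\le\frac{17}3$, so $A_k\preceq\frac{17}3I\preceq\frac{17}3[a_1]+6[b_1]$. By (16) and (12),

$$g+\Phi(0.4)\le d_1+\Delta\big(\tfrac{17}3[a_1]\big).$$

By Cauchy–Schwarz, $\frac{17}3[a_1]\preceq\frac1{15}[a_2]+6[b_2]$ whenever $15\rho^2+(1-\rho^2)/6\le\frac3{17}$. This condition is $\rho^2\le1/1513$, which holds by (10). A second use of (12) gives

$$\Delta\big(\tfrac{17}3[a_1]\big)\le d_2+\Delta\big(\tfrac1{15}I\big).$$

The matrix $B(0.9)-\frac1{15}I$ has first diagonal entry at least $1/q-2$, second diagonal entry $\frac2{45}$, and off-diagonal entry $\frac{10}9\omega$. It is positive semidefinite, since either $\omega=0$, or $1/q\ge30$ and $28\cdot\frac2{45}\ge\frac{100}{81}$. Thus $\Delta(\frac1{15}I)\le\Phi(0.9)$, and

$$g+\Xi\le d_1+d_2. \tag{19}$$

Adding $\mu_2$ times (19) to (18) gives $(1+\mu_2)g\le0$. Hence $\Psi_\mu\le R^*$ for every admissible tuple and every $n$.

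### E. Completing the Proof

Apply Lemma 3. The perturbed powers still meet the SNR threshold, and equal powers remain equal. If the perturbed powers fall in regime (a), use (7), which agrees with $R^*$ on the boundary $\delta\sqrt{P_2}=1$. Letting $M\to\infty$ and then $\varepsilon\to0$ proves (1) and (4).

For the finite-$M$ bound in Theorem 1, take $\varepsilon=1/(2M+2)$. The perturbed power $P'\ge P$ satisfies $P'+\frac12=(1+\frac1M)(P+\frac12)$. So the value of (1) increases by at most $1/(2M)$, and Lemma 3 gives the claim. ∎

## Appendix C: Proof for Theorem 2

Put $\Gamma=N^2P$ and

$$R_0(V,D)=\frac12\log\frac{(1+V)D}{V+D}.$$

For $\Gamma>1$, the maximum of $R_0$ under $V+D\le\Gamma$ is attained at $V=\frac{\Gamma-1}2$, $D=\frac{\Gamma+1}2$. Its value, again denoted $R^*$, is the right side of (3).

In this appendix we multiply each $X_k$ by $N$. Each then has power at most $\Gamma$, and

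$$Y=S+Z,\qquad S=\frac1N\sum_kX_k,\qquad E_k:=X_k-S,\qquad\sum_kE_k=0 .$$

### A. The Strict Lower Bound

Take the optimal $V$ and $D$, and let $S\sim\mathcal N(0,V)$. Independently, let $(E_k)$ be centered Gaussian with variances $D$ and pairwise correlations $-1/(N-1)$. Lemma 2 with $U=S$ achieves $R^*$. We improve on this by a Hermite perturbation, a method due to Abbe and Zheng [12].

Multiply the joint law by $1+\varepsilon\chi$, where $\chi$ is bounded, symmetric in the $E_k$, and orthogonal to all polynomials of degree at most two. Second moments are unchanged, so each entropy decreases by the corresponding relative entropy. For every $k$, the rate $I(S;Y)-I(S;X_k)$ becomes $R^*+\frac{\varepsilon^2}2\mathcal Q(\chi)+O(\varepsilon^3)$, where

$$\mathcal Q(\chi)=\|\mathbb E[\chi|S]\|_2^2+\|\mathbb E[\chi|X_1]\|_2^2-\|\mathbb E[\chi|S,X_1]\|_2^2-\|\mathbb E[\chi|Y]\|_2^2$$

is evaluated under the Gaussian law. The form $\mathcal Q$ is continuous on $L^2$, and bounded functions remain dense under finitely many orthogonality constraints. It therefore suffices to find a polynomial $\chi$ with the same symmetry and orthogonality, and with $\mathcal Q(\chi)>0$.

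Let $H_i(\cdot)$ be the orthonormal Hermite polynomial of degree $i$ in the standardized argument. For $m\ge3$,

$$H_m(X_1)=\sum_{i=0}^m\beta_iH_{m-i}(S)H_i(E_1),\qquad\beta_i=\sqrt{\tbinom mi V^{m-i}D^i/\Gamma^m}.$$

Let $\tau=\beta_0^2+\beta_1^2$, and take

$$\chi=\frac\tau{\beta_0}H_m(S)+\sum_{i=2}^m\frac{\beta_iH_{m-i}(S)\sum_kH_i(E_k)}{1+(N-1)\left(-\frac1{N-1}\right)^i}.$$

The denominators are nonzero because $N\ge3$. Conditioning on $(S,E_1)$ turns the $i$th term into $\beta_iH_{m-i}(S)H_i(E_1)$. Consequently, $\mathbb E[\chi|X_1]=H_m(X_1)$, and

$$\mathcal Q(\chi)=\tau-\frac{\tau^2}{\beta_0^2}\Big(\frac V{1+V}\Big)^m=\tau\Big(1-\Big(1+\frac{mD}V\Big)\Big(\frac V{1+V}\Big)^m\Big).$$

This is positive for large $m$, which proves (3) and the lower bound in (2).

### B. The Converse

Take uniform weights $\mu$. We prove that $\Psi_\mu\le R^*+o(1/\Gamma)$, uniformly over $n$ and over admissible tuples. Lemma 3 then gives (2). Constants in $O(\cdot)$ depend only on $N$. For random vectors, we now write $\langle U,U'\rangle=\mathbb E[U^TU']/n$ and $\|U\|^2=\langle U,U\rangle$.

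Permute the servers uniformly at random and include the permutation in $Q$. This preserves $\Psi_\mu$, gives $\langle S,E_k\rangle=0$, and makes every scalar quantity below independent of $k$. Redefine

$$V=\|S\|^2,\quad D=\|E_k\|^2,\quad b=\frac V{V+D},\quad V'=(1-b)V=\|S-bX_k\|^2.$$

Then $V+D\le\Gamma$ and $V'\le\Gamma/4$. We may assume that $\Psi_\mu\ge R^*$ and that $\Gamma$ is large.

*Step 1: The output is nearly Gaussian.* Let $d$ be the conditional relative entropy of $Y$, given $X_k$, from $\mathcal N(bX_k,(1+V')I_n)$. Let $\Delta$ be the relative entropy of $Y$ from $\mathcal N(0,(1+V)I_n)$. We have

$$R^*\le\Psi_\mu\le I(S;Y|X_1)=\tfrac12\log(1+V')-d.$$

Thus $d\le1/\Gamma$ and $V'\ge\Gamma/4-\frac12$. In particular, $V,D,V'\ge\Gamma/5$ and $\frac15\le b\le\frac45$.

Extend $Z$ to a Brownian motion $Z_m$ with $Z_1=Z$, and let $Y_m=S+Z_m$. Suppose that a vector $U$ and side information $\mathcal F$ are independent of this motion. De Bruijn's identity for relative entropy [13] states that the conditional relative entropy of $U+Z_1$, given $\mathcal F$, from $\mathcal N(0,(v+1)I_n)$ is

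$$\mathcal D=\frac12\int_1^\infty\frac{\big\|\mathbb E[U-vZ_m/m\mid U+Z_m,\mathcal F]\big\|^2}{(v+m)^2}\,dm. \tag{20}$$

Since $Z_m/m$ is a reverse martingale, the numerator is nonincreasing in $m$. For $v\le\Gamma$ and $2\le m\le\Gamma$, the numerator is therefore $O(\Gamma^2\mathcal D/m)$.

Put $\zeta=S-VZ_m/m$. For $(U,v)=(S,V)$, the vector inside the expectation in (20) is $\zeta$. For $(U,v,\mathcal F)=(S-bX_k,V',X_k)$, it is $(1-b)\zeta-bE_k$, whose average over $k$ is $(1-b)\zeta$. Jensen's inequality in (20) gives

$$\Delta\le d/(1-b)^2=O(1/\Gamma). \tag{21}$$

*Step 2: Reduction to an estimation bound.* Let $O_t^k=tX_k+G_t^k$, where the $G^k$ are further independent Brownian motions. Define

$$p(t)=\big\|\mathbb E[X_1|Y,O^1_t]-Y\big\|^2.$$

The minimum mean-square error (MMSE) of $X_1$ given $(Y,O_t^1)$ is $D+1-p(t)$. So $p$ is nondecreasing, with values in $[0,\Gamma]$. We will use the I-MMSE formula [14]: the derivative of $I(X_1;O_t^1|\mathcal F)$ in $t$ is half the MMSE of $X_1$ given $(O^1_t,\mathcal F)$.

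Let $\eta=O(1/\Gamma)$ be the smaller root of $\eta(1-\eta)=2/D$. Identify SNR matrices with quadratic forms in $(X_1,\dots,X_N)$, and take

$$A_k=\tfrac12(S+\eta E_k)^2,\qquad B=S^2+\frac{\eta^2}{2N}\sum_kE_k^2.$$

Lemma 4 applies because $\sum_kE_k=0$. Let $\Delta_A$ be the relative entropy of $(S+\eta E_1)/\sqrt2+G$ from the white Gaussian of the same power. Then

$$
\begin{aligned}
f(B)&\le\tfrac12\log(1+V)-\Delta+\eta^2D/4,\\
I(\xi;O_{A_k}|X_k)&\le\tfrac12\log\big(1+(1-\eta)^2V'/2\big),\\
f(A_k)&=\tfrac12\log\big(1+(V+\eta^2D)/2\big)-\Delta_A .
\end{aligned}
$$

The choice of $\eta$ gives

$$\frac{\big(1+(1-\eta)^2V'/2\big)\big(1+\eta^2D/2\big)}{1+(V+\eta^2D)/2}=\frac D{V+D}.$$

Also, $\eta^2D/4=\frac12\log(1+\eta^2D/2)+O(\Gamma^{-2})$. Hence (5) yields

$$\Psi_\mu\le R_0(V,D)+\Delta_A-\Delta+O(\Gamma^{-2}).$$

Let $t_0=\eta^2$. Since $A_1\preceq S^2+t_0X_1^2$, data processing bounds $\Delta_A$ by the relative entropy of $(Y,O^1_{t_0})$ from its Gaussian counterpart. By the chain rule and the I-MMSE formula,

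$$\Delta_A-\Delta\le\tfrac12\log\big(1+t_0(D+1)\big)-\tfrac12\int_0^{t_0}\big(D+1-p(t)\big)\,dt\le\tfrac12t_0\,p(t_0).$$

We have $R_0(V,D)\le R^*$ and $t_0=O(\Gamma^{-2})$. It therefore remains to prove that

$$p(t_0)=o(\Gamma). \tag{22}$$

*Step 3: Three estimates.* For $t>0$ and $\Gamma^{1/3}\le m\le\Gamma^{2/3}$, let $O_t=(O_t^1,\dots,O_t^N)$ and

$$u_k=\mathbb E[X_k|Y_m,O^k_t]-Y_m,\quad v_k=\mathbb E[X_k|Y,O^k_t]-Y,\quad w_k=\mathbb E[X_k|Y,O_t]-Y.$$

The average of the $w_k$ is $-\mathbb E[Z|Y,O_t]$, which has norm at most one. We show that, for suitable $m$ and $t$, these three families are close, so the $u_k$ nearly cancel. We also show that each $u_k$ is aligned with the same vector $\zeta$, so they can cancel only if they are small.

(i) Let $a(t)=\|\mathbb E[X_1|Y,O^1_t]-\mathbb E[X_1|Y_m,O^1_t]\|^2$. Then $\|u_1-v_1\|\le\sqrt{a(t)}+\sqrt m$. Since $a(t)$ is a difference of two MMSEs, and $h(Y)\le h(Y_m)$,

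$$\int_0^\infty a(t)\,dt\le2I(X_1;Y|Y_m)\le2\big(h(Y_m|X_1)-h(Y|X_1)\big)\le\frac m{V'}+2d=O\Big(\frac m\Gamma\Big). \tag{23}$$

(ii) The next bound is a form of the pinning argument of [15]. Fix $T>t$, and consider the reduction in the MMSE of $X_1$ given $(Y,O^1_{t'})$ when $O_t^2,\dots,O_t^N$ are also revealed. Its integral over $t'\in[0,T]$ is

$$2I(O_T^1;O_t^2,\dots,O_t^N|Y)\le Nt\Gamma.$$

The reduction is nonnegative, and it is at least $\|w_1\|^2-p(T)$ for $t'\in[t,T]$. Therefore

$$\|w_1-v_1\|^2=\|w_1\|^2-p(t)\le p(T)-p(t)+\frac{Nt\Gamma}{T-t}. \tag{24}$$

(iii) By (20) and $d\le1/\Gamma$,

$$\big\|\mathbb E[(1-b)\zeta-bE_k\mid Y_m,X_k]\big\|^2=O(\Gamma/m).$$

The vector $u_k$ is a function of $(Y_m,X_k)$ and independent noise, and $\|u_k\|=O(\sqrt\Gamma)$. Hence $\langle(1-b)\zeta-bE_k,u_k\rangle=O(\Gamma/\sqrt m)$. Since $E_k=X_k-Y_m+Z_m$, we also have $\langle E_k,u_k\rangle=\|u_k\|^2+O(\sqrt{m\Gamma})$. Let $\bar u$ be the average of the $u_k$, which is a function of $(Y_m,O_t)$. Averaging over $k$ gives

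$$b\|u_1\|^2\le\big\|\mathbb E[\zeta|Y_m,O_t]\big\|\,\|\bar u\|+O(\Gamma^{5/6}). \tag{25}$$

Apply (20) with $(U,v,\mathcal F)=(S,V,O_t)$. Here $\mathcal D=\Delta+I(Y;O_t)\le\Delta+Nt\Gamma/2$. For $t=\kappa m/\Gamma^2$ with $\kappa\ge1$, (21) and the triangle inequality give

$$\big\|\mathbb E[\zeta|Y_m,O_t]\big\|^2=O(\kappa\Gamma),\qquad\|\bar u\|\le\sqrt{a(t)}+\|v_1-w_1\|+\sqrt m+1. \tag{26}$$

*Step 4: Choosing the scales.* Fix an integer $L\ge2$. For large $\Gamma$, the numbers $\Gamma^{1/3}L^{3j}$, $0\le j<L^2$, are all at most $\Gamma^{2/3}$. Since $p$ is nondecreasing and bounded by $\Gamma$, one of them, which we take as $m$, satisfies

$$p(L^3m/\Gamma^2)-p(m/\Gamma^2)\le\Gamma/L^2.$$

By (23), $\int_1^La(\kappa m/\Gamma^2)\,d\kappa=O(\Gamma)$. So there is a $\kappa\in[1,L]$ for which $t=\kappa m/\Gamma^2$ satisfies $\kappa\,a(t)=O(\Gamma/\log L)$. With $T=L^3m/\Gamma^2$, (24) gives $\kappa\|v_1-w_1\|^2=O(\Gamma/L)$. Substituting in (25) and (26),

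$$\|u_1\|^2=O\Big(\frac\Gamma{\sqrt{\log L}}+\sqrt L\,\Gamma^{5/6}\Big).$$

The same bound holds for $p(t)=\|v_1\|^2$, because $\|v_1\|\le\|u_1\|+\sqrt{a(t)}+\sqrt m$. For large $\Gamma$ we have $t_0\le t$, so it holds for $p(t_0)$ as well. Letting $\Gamma\to\infty$ and then $L\to\infty$ proves (22). ∎

## Appendix D: Proof for Lemma 1

With $\Gamma=N^2P$, we have $R^*=\frac12\log\frac{(1+\Gamma)^2}{4\Gamma}$. Therefore

$$C^{MISO}-R^*=\log2-\tfrac12\log(1+1/\Gamma).$$

By Theorem 1, $C=R^*$ when $N=2$ and $P\ge10$. By Theorem 2, $C=R^*+o(1/\Gamma)$ for fixed $N\ge3$. ∎
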